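# Exactness of the experiment-averaged semidefinite program for model-free stochastic linear quadratic design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Jiang and Zhang design stochastic linear quadratic (SLQ) controllers by a semidefinite program (SDP) that averages a Bellman matrix inequality over $l$ experiments of length $N$. We ask when this averaging preserves the optimal design, for a controllable plant with $n$ states, $m$ inputs and independent Gaussian experiments. If $l(n+m-1)<N\le l(n+m)$, the SDP is almost surely exact without noise, and its error is at most linear in a small noise level. Neither end of this window can be moved in general. For stationary experiments with $N/l\to\alpha$, we find the critical ratio $\alpha_c\in[m,n+m-1]$. Under small noise the SDP is biased for $\alpha<\alpha_c$ and accurate for $\alpha_c<\alpha<n+m$. For $\alpha>n+m$ it collapses at every positive noise level. Finally, for stationary experiments with $n\ge2$, a nonzero state matrix, a generic objective weight and small fixed noise, no choice of $N$ and $l$ estimates the Riccati matrix consistently.

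## 1. Introduction

Reinforcement learning computes a controller from observed transitions. The linear quadratic regulator (LQR) is a standard test of such methods, because the optimal controller is known and the Bellman inequality is a linear matrix inequality (LMI).

Several convex designs use this fact. Lee and Hu [3] related Q-learning to Lagrangian duality, and Farjadnasab and Babazadeh [4] learned the Q-function of a deterministic plant by one SDP. Martinelli et al. [5] synthesized Bellman inequalities from data, and boundedness of sampled Bellman linear programs was studied in [6, 7]. For stochastic plants, Guo, Jiang and Zhang [1] form an $N\times N$ Bellman inequality from each of $l$ experiments and average these inequalities to remove the noise. They treat multiplicative noise in [2]. Theorem 3 of [1] takes the average to be equivalent to the model-based inequality once each data matrix has full row rank. However, an average can be positive semidefinite when its terms are not.

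The closest analysis is by Zeng, Bako and Ozay [8]. They showed that a different SDP, built from one sufficiently long trajectory, returns the zero gain under arbitrarily small noise, whereas certainty equivalence is consistent [9]. No averaging occurs there. To our knowledge, the following question has not been considered: *how many Bellman inequalities can be averaged before the optimal controller is lost?*

With $d=n+m$, and under Assumptions 1 and 2 below, the answer has three parts.

- Averaging is lossless if and only if $N>l(d-1)$. Small noise is harmless when, in addition, $N\le ld$. When $N>ld$, arbitrarily small noise excludes a neighborhood of the Riccati matrix with probability at least $1/2$ (Theorem 1).
- For a given plant and many stationary experiments, the design is exact for $\alpha_c<N/l<d$, and both thresholds are sharp. The ratio $\alpha_c$ is given by a formula in $d\times d$ matrices (Theorem 2).
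- For stationary experiments with $A\ne0$ and $\alpha_c>m$, the value matrix is inconsistent under small fixed noise, however $N$ and $l$ grow. The condition $\alpha_c>m$ holds for generic objective weights when $n\ge2$ (Theorem 3).

The asymptotic analysis uses the comparison theorem of [10] and an eigenvalue formula of Lehner's type [11]. Such formulas were given by Parmaksiz and van Handel [12] for definite weights and by Montanari and Saeed [13] for indefinite weights and isotropic data. Lemma 3 adapts the method of [11, 12] to indefinite weights and correlated data. Related limits for isotropic random positive maps appear in [14].

Section 2 states the problem. Section 3 treats fixed $N$ and $l$, and Section 4 treats many experiments. Section 5 solves two examples, and Section 6 concludes.

*Notation.* $\mathcal S^q$ denotes the real symmetric $q\times q$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the operator norm. The symbols $\oplus$ and $\operatorname{col}$ denote direct sum and vertical stacking, and $\rho$ is the spectral radius. We write $\int f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Positive constants $c,C$ may change between lines, and "w.h.p." means with probability tending to one.

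## 2. Problem formulation and preliminaries

Consider
$$x_{k+1}=Ax_k+Bu_k+\varepsilon w_k,\qquad z_k=\operatorname{col}(x_k,u_k)\in\mathbb R^d,$$
with independent $w_k\sim\mathcal N(0,\Sigma)$ and noise level $\varepsilon\ge0$. The cost is $\sum_kr^k\mathbb E\,z_k^\top Wz_k$, where $W=Q\oplus R$ and $0<r<1$. Let $P^*\succ0$ solve the discounted Riccati equation, and put
$$H=R+rB^\top P^*B,\qquad L^*=-rH^{-1}B^\top P^*A,\qquad A_*=A+BL^*.$$

**Assumption 1.** $(A,B)$ is controllable, $Q,R,\Sigma\succ0$, and $\rho(A_*)<1$.

The last condition holds for $r$ close to one. Fix an objective weight $\Xi\succ0$ and put $v^*=\langle\Xi,P^*\rangle$. Define
$$\bar L=\operatorname{col}(I,L^*),\quad \Pi=[-L^*\ \ I],\quad X^*=\Xi+rA_*X^*A_*^\top,\quad G^*=\bar LX^*\bar L^\top .$$
The Bellman matrix $\mathcal D(M)=W+r[A\ B]^\top M[A\ B]-M\oplus0$ satisfies, for every $E\in\mathcal S^n$,
$$\mathcal D(P^*)=\Pi^\top H\Pi,\qquad \bar L^\top\mathcal D(P^*-E)\bar L=E-rA_*^\top EA_*,\qquad \langle\mathcal D(P^*-E),G^*\rangle=\langle\Xi,E\rangle .\tag{1}$$
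The first identity is the Riccati equation, and the others follow from $\Pi\bar L=0$. In particular, $\langle W,G^*\rangle=v^*$.

**Assumption 2.** The $l$ experiments are independent. In each, $u_k=L_0x_k+e_k$, where the $e_k\sim\mathcal N(0,\Sigma_e)$, $\Sigma_e\succ0$, are independent of each other and of the process noise. Moreover, one of the following holds.

- (a) $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, independently of both noises. The gain $L_0$ is arbitrary.
- (b) $\rho(A+BL_0)<1$, and the experiments are stationary.

For experiment $i$, write $Z_i^\varepsilon=[z_0\cdots z_{N-1}]=Z_i+\varepsilon\tilde Z_i$. The noise-free part $Z_i$ is independent of the process noise, and $X_i$ denotes its first $n$ rows. Put $\Omega_i=[w_0\cdots w_{N-1}]$ and $Y_i^\varepsilon=[A\ B]Z_i^\varepsilon+\varepsilon\Omega_i$.

Bold letters denote normalized stacks, such as $\mathbf Z=l^{-1/2}\operatorname{col}(Z_1,\dots,Z_l)$. Small matrices act on stacks blockwise. Define $\mathbf V=\Pi\mathbf Z$ and
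$$\Phi(\Delta)=\mathbf Z^\top\Delta\mathbf Z=\frac1l\sum_iZ_i^\top\Delta Z_i,$$
$$\mathcal B_\varepsilon(M)=(\mathbf Z^\varepsilon)^\top(W-M\oplus0)\mathbf Z^\varepsilon+r(\mathbf Y^\varepsilon)^\top M\mathbf Y^\varepsilon-r\varepsilon^2\langle M,\Sigma\rangle I_N .$$

For $F\in\mathcal S^d$ with $F_{22}\succ0$, let $P_F=F_{11}-F_{12}F_{22}^{-1}F_{12}^\top$ and $L_F=-F_{22}^{-1}F_{12}^\top$. The model-free program of [1] is the following. It uses $\Xi=I$, to which any $\Xi$ reduces by a change of state coordinates.

**Problem 1.** Maximize $\langle\Xi,M\rangle$ subject to $F_{22}\succ0$, $M\preceq P_F$ and
$$\mathcal B_\varepsilon(P_F)\succeq(\mathbf Z^\varepsilon)^\top(F-P_F\oplus0)\mathbf Z^\varepsilon .\tag{2}$$
Return the gain $L_F$.

Since $F-P_F\oplus0=[-L_F\ I]^\top F_{22}[-L_F\ I]\succeq0$, the matrix $M=P_F$ of any optimal point is feasible for the next problem.

**Problem 2.** Maximize $\langle\Xi,M\rangle$ subject to $\mathcal B_\varepsilon(M)\succeq0$. Denote the supremum by $v_\varepsilon$.

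**Proposition 1.** Let $\mathbf Z^\varepsilon$ be injective. Then both problems have supremum $v_\varepsilon$. If it is finite, Problem 2 has an optimal multiplier $\Lambda\succeq0$. For any such multiplier, $G=\frac1l\sum_iZ_i^\varepsilon\Lambda(Z_i^\varepsilon)^\top$ satisfies
$$\langle W,G\rangle=v_\varepsilon,\qquad G_{11}=\Xi+\frac rl\sum_iY_i^\varepsilon\Lambda(Y_i^\varepsilon)^\top-r\varepsilon^2(\operatorname{tr}\Lambda)\Sigma,\tag{3}$$
and every optimal point of Problem 1 satisfies $[-L_F\ I]G=0$.

*Proof.* The point $M=0$ is strictly feasible, so strictly feasible points approach $v_\varepsilon$. Each gives a feasible $F=M\oplus\delta I$ for small $\delta>0$. Slater's condition gives $\Lambda\succeq0$ with $\langle\Xi,M\rangle+\langle\Lambda,\mathcal B_\varepsilon(M)\rangle=v_\varepsilon$ for all $M$. The constant and linear parts of this identity are (3). At an optimal point, pairing (2) with $\Lambda$ gives $\langle F-P_F\oplus0,G\rangle=0$. ∎

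We therefore read the gain as $\hat L=G_{21}G_{11}^{-1}$. It equals $L_F$ whenever Problem 1 attains its supremum, and it does not require that attainment.

**Definition 1.** The design is *exact* if there are $C,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, Problem 2 has a solution and all solutions $\hat M$ and optimal multipliers satisfy
$$\|\hat M-P^*\|+\|\hat L-L^*\|\le C\varepsilon .$$
It is *biased* if there are $c,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, we have $v^*+c\le v_\varepsilon\le\infty$ and every optimal point of Problem 1 has $\|L_F-L^*\|\ge c$.

## 3. Exactness for a fixed number of experiments

Section 3.1 reduces exactness to a property of $\Phi$. Section 3.2 determines the horizons that guarantee it.

### 3.1. A deterministic criterion

**Lemma 1.** Let Assumption 1 hold, let $\|\mathbf Z\|,\|\tilde{\mathbf Z}\|,\|\mathbf\Omega\|\le\beta$, and let $\Phi(I)\succeq\sigma I$ with $\sigma>0$.

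- (i) If $\Phi(\Delta)\succeq0$ and $\langle\Delta,G^*\rangle<0$ for some $\Delta$, the design is biased.
- (ii) The design is exact if $\mathbf V\mathbf V^\top\succeq\sigma I$ and, for some $\gamma>0$ and all $\Delta$,
$$\Phi(\Delta)\succeq0\ \Longrightarrow\ \langle\Delta,G^*\rangle\ge\gamma\|\bar L^\top\Delta\bar L\|.\tag{4}$$

The constants depend on the data only through $\beta$, $\sigma$, and $\Delta$ or $\gamma$.

*Proof.* For small $\varepsilon$,
$$\|\mathcal B_\varepsilon(M)-\Phi(\mathcal D(M))\|\le C\varepsilon(1+\|M\|),\qquad(\mathbf Z^\varepsilon)^\top\mathbf Z^\varepsilon\succeq\tfrac\sigma2I.\tag{5}$$
The second bound gives $\operatorname{tr}\Lambda\le C\operatorname{tr}G$.

(i) Solve $E-rA_*^\top EA_*=\bar L^\top\Delta\bar L+\delta I$. For small $\delta>0$,
$$\langle\Xi,E\rangle=\langle\Delta,G^*\rangle+\delta\operatorname{tr}X^*<0 .$$
By (1), $\mathcal D(P^*-sE)-s\Delta=\Pi^\top H\Pi+sU$, where $U$ is fixed and $\bar L^\top U\bar L=\delta I$. Thus $U$ is positive definite on $\ker\Pi$, and the sum is positive definite for small $s>0$. Hence $\Phi(\mathcal D(P^*-sE))\succeq cI$. By (5), $P^*-sE$ is feasible for small $\varepsilon$, so $v_\varepsilon\ge v^*+c$.

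At an optimal point of Problem 1, Proposition 1 gives $G=\operatorname{col}(I,L_F)G_{11}\operatorname{col}(I,L_F)^\top$ and
$$G_{11}-r(A+BL_F)G_{11}(A+BL_F)^\top=\Xi+O(\varepsilon\operatorname{tr}G).$$
If $\varepsilon$ and $\|L_F-L^*\|$ are small, this forces $G$ to be close to $G^*$. Then $v_\varepsilon=\langle W,G\rangle$ is close to $v^*$, a contradiction.

(ii) We have $\mathcal D((1-s)P^*)\succeq sW$ for $0\le s\le1$. By (5), $(1-C\varepsilon)P^*$ is therefore feasible.

Conversely, a feasible $M$ satisfies $\Phi(\mathcal D(M)+\eta I)\succeq0$ with $\eta=C\varepsilon(1+\|M\|)$. The map $E\mapsto E-rA_*^\top EA_*$ is invertible. So (1) and (4) give, for small $\varepsilon$,
$$v^*-\langle\Xi,M\rangle\ge c\|M-P^*\|-C\varepsilon .$$
Hence a solution exists, and $\|\hat M-P^*\|\le C\varepsilon$.

It follows that $\|\mathcal B_\varepsilon(\hat M)-\mathbf V^\top H\mathbf V\|\le C\varepsilon$. Since $\mathcal B_\varepsilon(\hat M)\Lambda=0$ and $\mathbf V\mathbf V^\top\succeq\sigma I$, every $\xi$ in the range of $\Lambda$ satisfies $|\Pi\mathbf Z^\varepsilon\xi|\le C\varepsilon|\xi|$. By (3), $\operatorname{tr}\Lambda\le C$ and $G_{11}\succeq\Xi/2$. Thus $\|\Pi G\|\le C\varepsilon$, and $\|\hat L-L^*\|\le C\varepsilon$. ∎

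### 3.2. The window of horizons

**Lemma 2.** Under Assumptions 1 and 2, for any fixed $\Theta\in\mathbb R^{q\times d}$ of rank $q$, we have $\operatorname{rank}\Theta\mathbf Z=\min(N,lq)$ almost surely.

*Proof.* The minors are polynomials in the noise-free initial states and inputs, which have a joint density. One example therefore suffices.

For real $s$ outside the spectrum of $A$, let $h(s,u)=\operatorname{col}((sI-A)^{-1}Bu,u)$. Then $s^kh(s,u)$ is a noise-free trajectory. These vectors span $\mathbb R^d$ even if finitely many $s$ are excluded. Indeed, $a^\top(sI-A)^{-1}B+b^\top\equiv0$ forces $b=0$, and then $a=0$ by controllability.

Choose pairs $(s_{ij},u_{ij})$, $i\le l$, $j\le q$, with distinct $s_{ij}$, such that for each $i$ the vectors $\Theta h(s_{ij},u_{ij})$ form a basis. Let experiment $i$ be $\sum_js_{ij}^kh(s_{ij},u_{ij})$. Then $\Theta\mathbf Z$ is an invertible matrix times an $lq\times N$ Vandermonde matrix. ∎

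**Theorem 1.** Let Assumptions 1 and 2 hold.

- (i) Almost surely, the implication $\Phi(\Delta)\succeq0\Rightarrow\Delta\succeq0$ holds for all $\Delta\in\mathcal S^d$ if and only if $N>l(d-1)$.
- (ii) If $l(d-1)<N\le ld$, the design is almost surely exact.
- (iii) If $N\le lm$, it is almost surely biased. If $N\le l(d-1)$, $A_*$ has a real eigenvector $x$, and $\Xi=xx^\top+sI$, it is biased with probability tending to one as $s\downarrow0$.
- (iv) If $N>ld$, then with probability at least $1-2^{ld-N}$ some neighborhood of $P^*$ is infeasible for Problem 2 for all sufficiently small $\varepsilon>0$.

*Proof.* (i) Let $N>l(d-1)$ and $0\ne z\in\mathbb R^d$. By Lemma 2, the range of $\mathbf Z$ has dimension greater than $l(d-1)$. It therefore contains $y\otimes z$ for some $0\ne y\in\mathbb R^l$. If $\mathbf Z\xi=y\otimes z$, then $\xi^\top\Phi(\Delta)\xi=|y|^2z^\top\Delta z$, which proves the implication.

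Now let $N\le l(d-1)$. Fix $z\ne0$ and $\Theta$ of rank $d-1$ with $\Theta z=0$. By Lemma 2, $\Phi(\Theta^\top\Theta)\succ0$. For small $\delta>0$, the matrix $\Delta=\Theta^\top\Theta-\delta I$ has $\Phi(\Delta)\succeq0$ and $z^\top\Delta z<0$.

(ii) By Lemma 2, $\mathbf Z$ is injective and $\mathbf V$ is surjective. Part (i) gives (4) with $\gamma=\lambda_{\min}(X^*)$. Apply Lemma 1(ii).

(iii) If $N\le lm$, apply Lemma 1(i) to $\Pi^\top\Pi-\delta I$. In the second case, take $\Delta$ from the proof of (i) with $z=\bar Lx$. As $s\downarrow0$, $G^*$ tends to a positive multiple of $zz^\top$. Almost surely, then, $\langle\Delta,G^*\rangle<0$ for all small $s$.

(iv) For a unit vector $\xi\in\ker\mathbf Z^\varepsilon$,
$$\xi^\top\mathcal B_\varepsilon(M)\xi=r\varepsilon^2\big[(\mathbf\Omega\xi)^\top M\mathbf\Omega\xi-\langle M,\Sigma\rangle\big].\tag{6}$$
Condition on $\mathbf Z$ and choose an orthonormal basis $\xi_1,\dots,\xi_{N-ld}$ of its kernel. The variables $(\mathbf\Omega\xi_j)^\top P^*\mathbf\Omega\xi_j$ are independent with mean $\langle P^*,\Sigma\rangle$. A nonzero positive semidefinite quadratic form in centered Gaussian variables lies below its mean with probability at least $1/2$ [15]. With the stated probability, the bracket in (6) is thus negative at some $(P^*,\xi_j)$.

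Since $\mathbf Z$ has full row rank, $\ker\mathbf Z^\varepsilon\to\ker\mathbf Z$. Continuity of the bracket completes the proof. ∎

**Remark 1.** For $l=1$ the window is the single value $N=d$. For larger $l$, the rank condition of [1] is not sufficient. The simulations in [1] report accurate gains with $l\gg N$, but do not specify whether the initial state and probing signal are redrawn. If these are shared between experiments, Assumption 2 does not hold and our results do not apply.

## 4. The sharp threshold for many experiments

We now locate the lower threshold for a given plant. Assumptions 1 and 2(b) hold throughout this section. Except in Theorem 3, $l\to\infty$ and $N/l\to\alpha\in(0,\infty)$.

### 4.1. The smallest eigenvalue of the average

Let $\mathsf c_j$ be the creation operators on the free Fock space, so that $\mathsf c_i^*\mathsf c_j=\delta_{ij}$. For a Gaussian matrix $U=U_0+\sum_jg_jU_j$ with independent standard $g_j$, put
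$$U_{\rm f}=U_0\otimes1+\sum_jU_j\otimes(\mathsf c_j+\mathsf c_j^*).$$
Let $\mathsf T_N(p)$ be the Toeplitz matrix with symbol $p$. We use three known facts.

- **(F1)** [10, Theorem 2.2] Let $U$ be symmetric of order $O(l)$. Suppose that $\|\sum_{j\ge1}U_j^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/l)$. Then the Hausdorff distance between the spectra of $U$ and $U_{\rm f}$ tends to zero in probability.
- **(F2)** [16] If $U_{\rm f}$ is self-adjoint and invertible, the vacuum expectation $\mathcal G$ of its inverse satisfies $(U_0-\sum_{j\ge1}U_j\mathcal GU_j)\mathcal G=I$. This is the matrix Dyson equation, continued to a real resolvent point.
- **(F3)** [17] For smooth real symbols $p,g$, $\lambda_{\min}\mathsf T_N(p)$ decreases to $\min p$. If $p>0$, then $N^{-1}\operatorname{tr}(\mathsf T_N(p)^{-1}\mathsf T_N(g))\to\int g/p$.

In the next definition and lemma, $\Phi$ may be formed from independent copies of any centered stationary Gaussian process with smooth spectral density and positive definite covariance. Let $S(\omega)\succeq0$ be the real part of that density, so that $\mathbb E\Phi(K)=\mathsf T_N(\langle K,S\rangle)$.

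**Definition 2.** A symmetric matrix $K$ is an *$\alpha$-certificate* for $(\Delta,t)$ if $p=\langle K,S\rangle-t>0$ everywhere and, with $\Psi=\alpha\int S/p$,
$$(a+b)^\top\Delta(a+b)+b^\top\Psi^{-1}b\ge a^\top Ka\quad\text{for all }a,b.\tag{7}$$
Let $\lambda_\alpha(\Delta)$ be the supremum of the levels $t$ that have a certificate.

A certificate remains valid when $t$ decreases or $\Delta$ increases. With $\tau=\alpha\int1/p$, it satisfies
$$\alpha=\langle K,\Psi\rangle-t\tau,\qquad K\preceq\Psi^{-1},\tag{8}$$
the latter by taking $b=-a$.

**Lemma 3.** For some constant $\beta$, $\|\mathbf Z\|\le\beta$ w.h.p.; this also holds for singular covariance. Moreover, $\lambda_{\min}\Phi(\Delta)\to\lambda_\alpha(\Delta)$ in probability, uniformly on bounded sets. In particular, $\lambda_\alpha$ is superadditive and positively homogeneous.

*Proof.* Split $\mathbf Z_{\rm f}=\mathbf a+\mathbf b$ into its creation and annihilation parts. For $T\in\mathcal S^N$, put $\Psi_T=l^{-1}\mathbb E\,Z_1TZ_1^\top$. Independence of the experiments gives
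$$\mathbf a^*K\mathbf a=\mathsf T_N(\langle K,S\rangle),\qquad \mathbf bT\mathbf b^*=I_l\otimes\Psi_T.\tag{9}$$
Thus $\|\mathbf Z_{\rm f}\|\le C$. The entries of $\mathbf Z$ have covariance of norm $O(1/l)$, so (F1), applied to the symmetric dilation of $\mathbf Z$, gives the norm bound. Put $\Phi_{\rm f}=\mathbf Z_{\rm f}^*\Delta\mathbf Z_{\rm f}$, and first let $\Delta$ be invertible.

*Step 1: comparison.* Let
$$U(s)=\begin{bmatrix}-sI&\mathbf Z^\top\\ \mathbf Z&-I_l\otimes\Delta^{-1}\end{bmatrix}.$$
The upper left block of its inverse is $(\Phi(\Delta)-s)^{-1}$. By block inversion,
$$c\min\{1,\operatorname{dist}(s,\operatorname{sp}\Phi(\Delta))\}\le\operatorname{dist}(0,\operatorname{sp}U(s))\le\operatorname{dist}(s,\operatorname{sp}\Phi(\Delta)).$$
The same bounds hold for the free operators. The middle term is Lipschitz in $s$. Applying (F1) on finite grids gives $\lambda_{\min}\Phi(\Delta)-\lambda_{\min}\Phi_{\rm f}\to0$ in probability.

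*Step 2: lower bound.* Let $K$ certify $(\Delta,t)$, let $t'<t$, and take $T=\mathsf T_N(\langle K,S\rangle-t')^{-1}$. By (F3), $\Psi_T\prec\Psi$ for large $l$. Then (9) gives $\|\Psi^{-1/2}\mathbf bT^{1/2}\|\le1$, that is, $\mathbf b^*\Psi^{-1}\mathbf b\preceq T^{-1}$. Inequality (7) is a block matrix inequality, so it also holds for operators. Hence
$$\Phi_{\rm f}\succeq\mathbf a^*K\mathbf a-\mathbf b^*\Psi^{-1}\mathbf b\succeq t'I .$$

*Step 3: upper bound.* Suppose $\Phi_{\rm f}\succeq(t+\delta)I$ along a subsequence, with $\delta>0$. For $s\le t$, the operator $U_{\rm f}(s)$ is invertible. Its matrix $\mathcal G$ is real, and it is block diagonal by the symmetry $\mathsf c_j\mapsto-\mathsf c_j$. Its first block $T$ satisfies $0\prec T\preceq I/(t+\delta-s)$. By (F2), the second block is $-I_l\otimes K$, where
$$K=(\Delta^{-1}+\Psi_T)^{-1},\qquad T^{-1}=\mathsf T_N(\langle K,S\rangle-s).$$
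So $\Delta+\Psi_T^{-1}$ is invertible for all $s\le t$. It is positive definite as $s\to-\infty$, hence also at $s=t$ by continuity. Minimization over $b$ now gives (7) with $\Psi_T$ in place of $\Psi$.

At $s=t$, block inversion bounds $K$ uniformly in $l$. Pass to a subsequence on which $K$ converges. By (F3), the limit has $p\ge\delta$, and $\Psi_T\to\alpha\int S/p$. It therefore certifies $(\Delta,t)$.

This proves convergence for invertible $\Delta$. The general case and uniformity follow because $\lambda_\alpha$ is monotone and $\Delta\mapsto\lambda_{\min}\Phi(\Delta)$ is $\beta^2$-Lipschitz. ∎

### 4.2. The critical ratio

From now on $S$ belongs to the noise-free process. Thus $S=\operatorname{Re}(g\Sigma_eg^*)$, where
$$g(\omega)=\operatorname{col}(I,L_0)(e^{i\omega}I-A_0)^{-1}B+\operatorname{col}(0,I),\qquad A_0=A+BL_0.$$
Controllability gives $\int S\succ0$. Also, $\det\Pi g=\det(e^{i\omega}I-A_*)/\det(e^{i\omega}I-A_0)\ne0$, so
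$$\Pi S(\omega)\Pi^\top\succeq cI.\tag{10}$$

**Definition 3.** For $K\in\mathcal S^d$ with $\langle K,S\rangle>0$ everywhere, put
$$\Gamma(K)=\int\frac{S}{\langle K,S\rangle},\qquad J=(\alpha\Gamma(K))^{-1}.$$
Call $\alpha>0$ *deficient* if some such $K$ satisfies $J\succ K$ and
$$\langle\Delta_K,G^*\rangle<0,\qquad\text{where }\Delta_K=K+K(J-K)^{-1}K .$$
The *critical ratio* $\alpha_c$ is the supremum of the deficient ratios.

When $J\succ K$, inequality (7) with $\Psi^{-1}=J$ is equivalent to $\Delta\succeq\Delta_K$. To see this, fix $a+b$ and minimize over $b$. Two consequences follow:
$$\alpha<\alpha_c\ \Longrightarrow\ \lambda_\alpha(\Delta)>0>\langle\Delta,G^*\rangle\ \text{ for some }\Delta;\tag{11}$$
$$\alpha>\alpha_c,\ \ \lambda_\alpha(\Delta)>0\ \Longrightarrow\ \langle\Delta,G^*\rangle\ge0.\tag{12}$$
For (11), take $K$ and $\Delta_K$ from a deficient $\alpha'>\alpha$. Then $K$ is an $\alpha$-certificate for $(\Delta_K,t)$ with small $t>0$. For (12), a certificate with $t>0$ has $J\succ\Psi^{-1}\succeq K$. Hence $\Delta\succeq\Delta_K$, and $\alpha$ is not deficient.

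We will twice use the convexity inequality
$$(y+h)^\top U(y+h)\le\frac{y^\top Uy}{\theta}+\frac{h^\top Uh}{1-\theta},\qquad U\succeq0,\quad0<\theta<1.\tag{13}$$
The matrix $K_\Theta$ below is a version of Tyler's scatter fixed point [18].

**Lemma 4.** Let $\Theta\in\mathbb R^{q\times d}$ have rank $q$, with $\ker\Theta\subseteq\ker\Pi$, and put $S_\Theta=\Theta S\Theta^\top$.

- (i) Some $K_\Theta\succ0$ satisfies $\int S_\Theta/\langle K_\Theta,S_\Theta\rangle=K_\Theta^{-1}/q$.
- (ii) If $\alpha<q$, then $\lambda_\alpha(\Theta^\top\Theta)>0$.
- (iii) If $\alpha>m$, then $\mathbf V\mathbf V^\top\succeq cI$ w.h.p.

*Proof.* (i) By (10), $S_\Theta$ never vanishes. Minimize
$$\int\log\langle K,S_\Theta\rangle-q^{-1}\log\det K$$
over $K\succ0$ with trace one. The function $f=\langle K,S_\Theta\rangle|\det(e^{i\omega}I-A_0)|^2$ is a nonnegative trigonometric polynomial of degree at most $n$, and $\int f\ge c$. Mahler's coefficient inequality $\int f\le4^n\exp\int\log f$ bounds the first term from below. The objective thus diverges at the boundary and has an interior minimizer. It is scale invariant, so its gradient vanishes there. This is the claimed identity.

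(ii) Apply Lemma 3 to the process $\Theta z_k$. For $K=K_\Theta$ and small $t>0$, we have $\Psi\preceq\theta K_\Theta^{-1}$ with some $\theta<1$. By (13), $K_\Theta$ certifies $(K_\Theta/(1-\theta),t)$. Monotonicity and homogeneity give the claim.

(iii) For a unit $y\in\mathbb R^{lm}$, the Gaussian vector $\mathbf V^\top y$ has covariance at least $(c/l)I_N$, by (10). So $\mathbb P(|\mathbf V^\top y|\le2s)\le(Cs)^N$. Since $\|\mathbf V\|\le C$ w.h.p., it suffices to take a union bound over an $(s/C)$-net of size $(3C/s)^{lm}$. For small fixed $s$, this bound tends to zero because $\alpha>m$. ∎

**Proposition 2.** We have $m\le\alpha_c\le d-1$. With all other parameters fixed, the weights $\Xi$ for which $\alpha_c=m$ lie on at most one ray. In particular, $\alpha_c>m$ for generic $\Xi$ when $n\ge2$.

*Proof.* If $J\succ K$, the $d$ eigenvalues of $J^{-1}K$ are less than one and sum to $\alpha$. For $\alpha\ge d-1$ they are all positive. Then $\Delta_K\succ0$, so $\alpha$ is not deficient.

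For the lower bound, let $K_0=\Pi^\top K_\Pi\Pi$. By Lemma 4(i), the rows of $K_\Pi^{1/2}\Pi$ are orthonormal for the inner product $m\Gamma(K_0)$. Complete them to an orthonormal basis and use it as coordinates, which leaves Definition 3 unchanged. Then
$$K_0=0\oplus I_m,\qquad m\Gamma(K_0)=I,\qquad G^*=X'\oplus0,$$
where $X'\succ0$ is an invertible linear function of $\Xi$.

For $\alpha<m$, take $K=(-sI)\oplus I$ with small $s>0$. Then $J\succ K$ and $(\Delta_K)_{11}=-sI+O(s^2)$. Hence $\alpha_c\ge m$.

Suppose $X'$ is not a multiple of $I$. Choose $D$ with $\operatorname{tr}D>0>\langle D,X'\rangle$. The map
$$\mathcal T(K)=m\int S\,\langle K,S\rangle/\langle K_0,S\rangle^2$$
is self-adjoint, and $\mathcal T(K_0)=I$. Therefore $\operatorname{tr}\mathcal T(D\oplus0)_{22}=\operatorname{tr}D$.

The self-adjoint map $E\mapsto\mathcal T(0\oplus E)_{22}$ fixes $I$. By (10), it sends nonzero positive semidefinite matrices to positive definite ones. Applying this to $E-\lambda_{\min}(E)I$ shows that its only fixed points are multiples of $I$. Its difference from the identity therefore maps onto the traceless matrices, and we can solve
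$$\mathcal T(D\oplus E)_{22}-E=(\operatorname{tr}D/m)I .$$
Take $\alpha=m$ and $K=sD\oplus(I+sE)$. Then $J=I+s\mathcal T(D\oplus E)+O(s^2)$, so
$$J-K=\begin{bmatrix}I+O(s)&O(s)\\O(s)&s(\operatorname{tr}D/m)I+O(s^2)\end{bmatrix}\succ0$$
for small $s>0$. The first block of the inverse is $I+O(s)$. Hence $\langle\Delta_K,G^*\rangle=s\langle D,X'\rangle+O(s^2)<0$. These strict inequalities persist for $\alpha$ slightly above $m$. ∎

**Remark 2.** If $m=1$, then $g(\omega)$ spans the kernel of $[e^{i\omega}I-A,\ -B]$. Changing $L_0$ or $\Sigma_e$ multiplies $S$ by a positive scalar function, which leaves $\Gamma$ unchanged. For one input, $\alpha_c$ thus depends only on the plant, the cost and $\Xi$.

### 4.3. Phase transitions and inconsistency

**Theorem 2.** Let Assumptions 1 and 2(b) hold, with $l\to\infty$ and $N/l\to\alpha\in(0,\infty)$. The following hold w.h.p., with deterministic constants independent of $l$.

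- (i) If $\alpha<\alpha_c$, the design is biased.
- (ii) If $\alpha_c<\alpha<d$, the design is exact.
- (iii) If $\alpha>d$, then for any fixed $\varepsilon,\eta>0$, no feasible $M\succeq0$ of Problem 2 has $\operatorname{tr}M\ge\eta$.
- (iv) If $\alpha>m$ and $A\ne0$, every feasible $M$ of Problem 2 satisfies $\|M-P^*\|\ge c\varepsilon$ for $0<\varepsilon\le\varepsilon_0$.

*Proof.* Lemma 3 bounds the norms of $\mathbf Z,\tilde{\mathbf Z},\mathbf\Omega$. For $\alpha<d$, Lemma 4 gives $\Phi(I)\succeq\sigma I$. For $\alpha>m$, it gives $\mathbf V\mathbf V^\top\succeq\sigma I$.

(i) Combine (11), Lemma 3 and Lemma 1(i).

(ii) We first find $\gamma,\delta>0$ such that, for all $\kappa\ge0$ and all $D\in\mathcal S^n$ of norm one,
$$\lambda_\alpha(D\oplus0+\kappa\Pi^\top\Pi)>-\delta\ \Longrightarrow\ \langle D,X^*\rangle\ge\gamma.\tag{14}$$
Let $\Delta=D\oplus0+\kappa\Pi^\top\Pi$, and let $K$ certify $(\Delta,-\delta)$ with $\delta\le1$. The constants in the next two steps do not depend on $D$, $\kappa$ or $\delta$.

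*Step 1: $\Psi\succeq cI$.* We have $\|\Psi\|\le C\tau$ and, by (10), $\Pi\Psi\Pi^\top\succeq c\tau I$. In (7), take $b=-\Psi\Pi^\top(\Pi\Psi\Pi^\top)^{-1}\Pi a$. Then $|b|\le C|a|$ and $\Pi(a+b)=0$, so
$$K\preceq CI+\Pi^\top(\Pi\Psi\Pi^\top)^{-1}\Pi .$$
Now (8) gives $\alpha\le m+C\tau$. Since $\alpha>m$, we obtain $\tau\ge c$. Hence $K\preceq CI$, $p\le C$ and $\Psi\succeq cI$.

*Step 2: decreasing the ratio.* Fix $\alpha'\in(\alpha_c,\alpha)$ and $\theta=\alpha'/\alpha$. For $z=\operatorname{col}(x,u)$ and $0<s\le1$, put $h=-s\bar LDx$ and define $\Delta'$ by
$$z^\top\Delta'z=(z+h)^\top\Delta(z+h)+\frac{h^\top\Psi^{-1}h}{1-\theta}.$$
Apply (7) with $b+h$ in place of $b$, where $z=a+b$, and then use (13). This shows that $K$ is an $\alpha'$-certificate for $(\Delta',-\delta)$. Since $\lambda_{\alpha'}(I)>0$, superadditivity gives $\lambda_{\alpha'}(\Delta'+C\delta I)>0$.

For $z=\bar Lx$ we have $z+h=\bar L(I-sD)x$. Therefore (12) and Step 1 yield
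$$-C\delta\le\langle\Delta',G^*\rangle\le\langle D,X^*\rangle-2s\lambda_{\min}(X^*)+Cs^2 .$$
Choosing $s$ small, and then $\delta$ small, proves (14).

*Step 3: verification of (4).* Let $\Phi(\Delta)\succeq0$ for an arbitrary $\Delta$, and put $D=\bar L^\top\Delta\bar L$. We may assume $\|D\|=1$. On $\ker\mathbf V$ we have $\mathbf Z\xi=\bar L\mathbf X\xi$, so $\Phi(D\oplus0)$ is nonnegative there. The component of any $\xi$ orthogonal to $\ker\mathbf V$ has norm at most $|\mathbf V\xi|/\sqrt\sigma$. Hence
$$\xi^\top\Phi(D\oplus0)\xi\ge-\frac{3\beta^2}{\sqrt\sigma}|\xi||\mathbf V\xi|\ge-\frac\delta2|\xi|^2-\kappa|\mathbf V\xi|^2,\qquad\kappa=\frac{9\beta^4}{2\delta\sigma}.$$
This $\kappa$ is deterministic. By the uniformity in Lemma 3, w.h.p. the hypothesis of (14) holds for all such $D$ at once. This proves (4), and Lemma 1(ii) applies.

(iii) Apply Lemma 3 to the noisy process $\operatorname{col}(z_k,w_k)\in\mathbb R^{d+n}$, whose covariance is positive definite. For this process, $\mathcal B_\varepsilon(M)=\Phi(\Delta)-t_MI$, where $t_M=r\varepsilon^2\langle M,\Sigma\rangle$ and the last diagonal block of $\Delta$ is $r\varepsilon^2M$.

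Let $M\succeq0$, and let $K$ certify $(\Delta,t)$ with $t>0$. By (8), $t\tau\le d+n-\alpha<n$. Since $w_k$ is white, the last diagonal block of $\Psi$ is $\tau\Sigma$.

In (7), take $a\sim\mathcal N(0,\Psi)$, and let $-b$ be the conditional mean of $a$ given its first $d$ coordinates. The first $d$ coordinates of $a+b$ vanish, and the others have covariance at most $\tau\Sigma$. Taking expectations gives $\langle K,\Psi\rangle\le d+\tau t_M$. By (8),
$$0<\alpha-d\le\tau(t_M-t)\le n(t_M-t)/t .$$
Thus $\lambda_\alpha(\Delta)\le nt_M/(n+\alpha-d)$. By uniformity, w.h.p. every $M\succeq0$ of trace $\eta$ is infeasible. The feasible set is convex and contains zero, so the claim follows.

(iv) Shortening the experiments replaces $\mathcal B_\varepsilon$ by a principal submatrix, so we may assume $m<\alpha<m+1$. Since $RL^*=-rB^\top P^*A_*$, the condition $A\ne0$ implies $A_*\ne0$. Let $f^\top$ be a nonzero row of $P^*A_*$. Lemma 4(ii) with $\Theta=\operatorname{col}(\Pi,[f^\top\ 0])$ gives $|P^*A_*\mathbf X\xi|\ge c|\xi|$ on $\ker\mathbf V$.

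Condition on $\mathbf Z$, and choose an orthonormal basis $\xi_1,\dots,\xi_k$ of $\ker\mathbf V$, where $k\ge cl$. Put $y_j=P^*A_*\mathbf X\xi_j$ and $\eta_j=\mathbf\Omega\xi_j$. By (1), the compression of $\mathcal B_\varepsilon(P^*)$ to $\ker\mathbf V$ is
$$r\varepsilon E+O(\varepsilon^2),\qquad E_{ij}=y_i^\top\eta_j+y_j^\top\eta_i,\qquad\|E\|\le C.$$
The $\eta_j$ are independent with law $\mathcal N(0,I_l\otimes\Sigma/l)$, so $E_{11}\to0$ in probability. Given $\eta_1$, the entries $E_{1j}$, $j\ge2$, are independent Gaussians of variance at least $c/l$. Hence $(E^2)_{11}\ge c$ w.h.p.

Let $\nu=\lambda_{\min}(E)$. The first diagonal entry of $(E-\nu I)(CI-E)\succeq0$ gives
$$C\nu\le(C+\nu)E_{11}-(E^2)_{11}.$$
So $\nu\le-c$, and $\lambda_{\min}\mathcal B_\varepsilon(P^*)\le-c\varepsilon$ for small $\varepsilon$. The map $\mathcal B_\varepsilon$ is $C$-Lipschitz in $M$, which proves (iv). ∎

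When $A\ne0$, parts (ii) and (iv) show that the error of $\hat M$ for $\alpha_c<\alpha<d$ is of order exactly $\varepsilon$. It does not decrease to zero with the amount of data. The next theorem excludes every other scaling as well.

**Theorem 3.** Let Assumptions 1 and 2(b) hold, with $A\ne0$ and $\alpha_c>m$. There are $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every deterministic sequence $(N,l)$ with $Nl\to\infty$, w.h.p. no optimal point of Problem 1 or 2 has $\|M-P^*\|<c\varepsilon$.

*Proof.* Fix $\alpha_1\in(m,\alpha_c)$ and put $N_1=\lfloor\alpha_1l\rfloor$. By passing to subsequences, it suffices to treat three cases.

If $l\to\infty$ and $N\le N_1$, extend the experiments to length $N_1$. The hypotheses of Lemma 1(i) hold there w.h.p., with fixed constants, and they survive deletion of columns. Every optimal $M$ thus has $\langle\Xi,M\rangle\ge v^*+c$.

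If $l\to\infty$ and $N>N_1$, every feasible $M$ is also feasible at length $N_1$. Apply Theorem 2(iv).

If $l$ is constant, then eventually $N>l(d+n)$. Some nonzero $\xi$ is then annihilated by both $\mathbf Z^\varepsilon$ and $\mathbf\Omega$. By (6), $\langle M,\Sigma\rangle\le0$, so $\|M-P^*\|\ge\lambda_{\min}(P^*)$. ∎

**Remark 3.** Theorems 1(iv), 2(iii)–(iv) and 3 concern the value matrix. A lower bound on the gain error is asserted only in the biased cases. We do not decide exactness at the ratios $\alpha=\alpha_c$ and $\alpha=d$.

## 5. Examples

Both examples are solved exactly. The first evaluates $\alpha_c$, and the second shows the loss caused by averaging two experiments.

### 5.1. Example 1: A stable delay line

Let $m=1$, $n\ge2$ and $x_k=\operatorname{col}(u_{k-1},\dots,u_{k-n})$ in the absence of noise. Take $W=I$, $L_0=0$, $\Sigma_e=1$ and a diagonal $\Xi$. Then $L^*=0$ and $G^*=\operatorname{diag}(g_1,\dots,g_n,0)$, where $g_j=\Xi_{jj}+rg_{j-1}$ and $g_0=0$. We claim that
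$$\alpha_c=n+1-\frac{\big(\sum_j\sqrt{g_j}\big)^2}{\sum_jg_j}.\tag{15}$$
Here $\int S=I$, and the diagonal entries of $S$ equal one. Denote the right side of (15) by $\bar\alpha$.

Take $K=\operatorname{diag}(1-y_j)/\alpha$ with $y_j>0$ and $\sum_{j\le d}y_j=d-\alpha$. Then $J=I/\alpha\succ K$ and
$$\alpha\langle\Delta_K,G^*\rangle=\sum_{j\le n} g_j/y_j-\sum_{j\le n} g_j .$$
The infimum of the first sum is $(\sum\sqrt{g_j})^2/(d-\alpha)$. So every $\alpha<\bar\alpha$ is deficient.

Conversely, let $p=\langle K,S\rangle>0$ and $J\succ K$. A Schur complement of $\int\begin{bmatrix}pS&S\\S&S/p\end{bmatrix}\succeq0$ gives $\alpha J\preceq\int pS$. Put $E=I-s(G^*)^{1/2}$ with $s=\sum\sqrt{g_j}/\sum g_j$. Then $\langle E^2,S\rangle=\operatorname{tr}E^2=\bar\alpha$. Average (7), with $\Delta=\Delta_K$ and $\Psi^{-1}=J$, over $a\sim\mathcal N(0,I)$ and $b=-Ea$. This gives
$$s^2\langle\Delta_K,G^*\rangle\ge\operatorname{tr}K-\langle J,E^2\rangle\ge(1-\bar\alpha/\alpha)\int p .$$
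No $\alpha\ge\bar\alpha$ is therefore deficient, which proves (15).

Equal $g_j$ give $\alpha_c=1=m$, while $\Xi_{nn}\to\infty$ gives $\alpha_c\to n=d-1$. For one input, both bounds in Proposition 2 are thus optimal.

### 5.2. Example 2: An unstable scalar system

Let $A=2$, $B=1$, $Q=9$, $R=5$, $r=0.8$, $\Xi=1$ and $\varepsilon=0$. Then $P^*=25$ and $L^*=-1.6$. Consider the two trajectories
$$Z_1=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\qquad Z_2=\begin{bmatrix}1&0\\-2&-1\end{bmatrix}.$$
Both are invertible, so either alone yields $P^*$ and $L^*$. Their average gives
$$\mathcal B_0(M)=\operatorname{diag}(29-M,\ 5+0.8M).$$
Problem 1 has the optimal point $M=29$, $F=\begin{bmatrix}33&2\\2&1\end{bmatrix}$. The first diagonal entry of (2) forces $L_F=-2$ at every optimal point. Thus the equivalence used in [1, Theorem 3] fails even without noise.

## 6. Conclusion

For independent Gaussian experiments, averaging Bellman inequalities preserves the SLQ design when $l(n+m-1)<N\le l(n+m)$, and this window is sharp in general. For a given plant and many stationary experiments, its lower end moves to the ratio $\alpha_c$. Under the conditions of Theorem 3, no choice of horizon lets the averaging remove the noise from the value matrix. The thresholds for experiments that share their inputs, and for multiplicative noise, remain open.
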